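# Tractable and Intractable Offline Learning of Regular Decision Processes with Rich Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline Reinforcement Learning (RL) in Regular Decision Processes (RDPs) whose observations are too many to enumerate. Existing guarantees for state merging, including those based on language metrics, grow with the number of observations, and hence exponentially with the number of features. We assume instead that each transition of the hidden automaton is guarded by a set of observations from a known class.

Our first result is a polynomial reduction from offline RL to agnostic classification of pairs of observations. It assumes distinguishability in a language metric and single-policy concentrability. It has no dependence on the number of observations or on a minimum occupancy, and it never optimizes over recurrent models. Our second result is that learnability of the guards, even under classification noise, is not enough. With two states per layer, constant distinguishability and conjunctions as guards, offline RL is as hard as learning DNF formulas. Finally, we prove a dichotomy for guards built from an arbitrary family of Boolean predicates. Assuming that juntas are hard to learn, offline RL takes polynomial time exactly when the predicates have bounded arity.

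## 1 Introduction

An agent that cannot rely on the Markov property has to learn what to remember. Regular Decision Processes [5] formalize this problem by letting a hidden finite automaton summarize the history. The automaton can retain information for an entire episode, so no short window of observations need determine its state.

Offline RL in this model is provably possible when the data distinguish the states [7]. Deb et al. [10, 11] made the required test much cheaper. They view an observation as a vector of $m$ features and compare states through the probabilities of a few languages, whose number can be linear in $m$. However, their algorithm still learns a separate transition for every observation. Its sample bound contains the inverse of the smallest occupancy of a state, action and observation, which is at least $2^m$ when all Boolean feature vectors can occur. We ask when the whole learning problem is tractable in the number of features.

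**Example 1 (T-maze with signs).** In the T-maze [3], a cue at the entrance of a corridor tells the agent which way to turn at the end. Suppose instead that the agent advances one cell per step and receives $m$ sensor readings in each cell. Readings in an unknown set $g_\uparrow$ announce that the goal is now in the upper arm. Readings in a disjoint unknown set $g_\downarrow$ announce that it is in the lower arm. Other readings leave it in place. One bit of memory suffices, yet a dataset may never contain the same observation twice.

We call sets such as $g_\uparrow$ *guards*. It is natural to learn them with a classifier, one layer at a time. But a classifier makes mistakes, and an episode routed to the wrong state corrupts the training data of later layers. The paper is about when this corruption can be contained.

**Contributions.**

- We reduce offline RL in RDPs to agnostic learning of products of two guards (Theorems 1 and 2). The reduction is polynomial in the horizon and the number of states, and the observation space may be infinite.
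- We show that an efficient offline learner for two-state RDPs yields an efficient learner for *unions* of guards (Theorem 3). Conjunctions and halfspaces are therefore hard as guards under a cryptographic assumption, although both are learnable with classification noise.
- We classify all guard classes obtained by applying Boolean predicates to arbitrary features. Bounded arity is tractable, and every other family is as hard as learning juntas (Theorem 4).

### 1.1 Related work

**RL in RDPs.** Online algorithms appear in [1, 27], and offline algorithms in [7, 10, 11]. Those with sample guarantees build on state merging for probabilistic automata [8, 26] and enumerate the alphabet. Murjani and Patel [24] study when a behavior policy separates two given RDPs. The classical hardness result for probabilistic automata [21] encodes a noisy parity in states that simple tests cannot separate. In our hard instances, one known language separates the states by a constant.

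**Rich observations.** In Block MDPs [12, 22] the current observation determines the state, and in decodable POMDPs [13] a short window does. Decoding errors therefore need not be passed on. Cai et al. [6] learn a deterministic state update step by step, but they see the hidden state during training. Model-based offline methods for non-Markovian processes [18] fit a model of the entire episode. Rohatgi and Foster [25] show that realizable regression on pairs of observations is necessary and sufficient for reward-free exploration in Block MDPs. Golowich et al. [16] separate RL from supervised learning through the difficulty of exploration. Our hard instances require no exploration.

**Symbolic automata and supervised learning.** With membership and equivalence queries, an automaton with guards is learnable whenever its guards are [2]. Theorem 3 shows that the offline setting behaves differently. We borrow several tools. Repeatedly discarding sets found by a learner follows Goldwasser et al. [15], and contrasting real transitions with spliced ones follows Misra et al. [22]. The connection between one-sided errors and DNF is due to Kalai et al. [19]. Turning a distinguisher into a learner follows Vadhan [30], and isolating a Fourier coefficient by a random subspace follows Feldman et al. [14]. To our knowledge, the filter of Section 4 and the amplification of hidden mass in Section 5 are new.

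## 2 Preliminaries

**Notation.** We write $\mathbb I(E)$ for the indicator of $E$ and $\triangle$ for symmetric difference. All sets are assumed measurable. A set of histories is identified with the event that the episode starts with one of them.

### 2.1 Guards and agnostic learners

Let $\mathcal O$ be an observation space. A *guard class* $\mathcal G$ is a family of subsets of $\mathcal O$ that contains $\mathcal O$ and is closed under complement.

**Definition 1.** A *pair learner* for $\mathcal G$ receives $N_{\mathcal G}(\eta,\delta)$ independent examples from an arbitrary distribution on $\mathcal O^2\times\{0,1\}$. With probability at least $1-\delta$, it returns a set $D\subseteq\mathcal O^2$ whose classification error exceeds that of every product $g\times g'$, with $g,g'\in\mathcal G$, by at most $\eta$.

The set $D$ need not be a product. If $\mathcal G$ has VC dimension $d$, the products have VC dimension $O(d)$. Empirical risk minimization is then a pair learner with $N_{\mathcal G}=O((d+\log(1/\delta))/\eta^2)$.

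### 2.2 Episodic regular decision processes

An episodic RDP has a horizon $H$, a set of $A$ actions, and layers of hidden states $\mathcal Q_0=\{q_0\},\mathcal Q_1,\dots,\mathcal Q_H$. It has *width* $n$ if every layer has at most $n$ states. At step $t=0,\dots,H-1$, the agent selects $a_t$ and receives $(o_t,r_t)\sim\theta(q_t,a_t)$, with $r_t\in[0,1]$. The state then becomes $q_{t+1}=\tau(q_t,a_to_t)$. Thus $q_t$ is a function of the history $h_t=a_0o_0\cdots a_{t-1}o_{t-1}$.

**Definition 2.** The RDP is *$\mathcal G$-guarded* if every set $G(q,a,q')=\{o:\tau(q,ao)=q'\}$ belongs to $\mathcal G$.

The observation distributions are unrestricted. A policy maps histories to distributions over actions, and it is *regular* if it depends only on the state. Let $V^\pi$ be the expected total reward. The states form an MDP, so some regular policy $\pi^*$ is optimal. We call $\pi$ *$\varepsilon$-optimal* if $V^\pi\ge V^{\pi^*}-\varepsilon$.

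**Occupancy and distinguishability.** The data are independent episodes generated by an unknown regular behavior policy $\pi^{\mathsf b}$. We write $P$ and $\mathbb E$ for their law and expectation. With $d^\pi_t(q,a)$ the probability of $(q_t,a_t)=(q,a)$ under $\pi$, the concentrability coefficient of [7] is
$$C^*=\max_{t,q,a}\ d^{\pi^*}_t(q,a)/d^{\pi^{\mathsf b}}_t(q,a),\qquad 0/0:=0 .$$

For $1\le t<H$, the learner is given a family $\mathcal X_t$ of at most $M$ languages, that is, sets of episode suffixes starting at step $t$. For $X\in\mathcal X_t$, let $y_X$ indicate that the suffix lies in $X$. Let $v_q(X)$ be the probability of $X$ when $\pi^{\mathsf b}$ is run from $q\in\mathcal Q_t$. Regularity gives
$$\mathbb E[y_X\mid h_t]=v_{q_t}(X).\tag{1}$$
We use the distinguishability assumption of [10].

**Assumption 1.** There is $\mu\in(0,1]$ such that $\max_{X\in\mathcal X_t}|v_q(X)-v_{q'}(X)|\ge\mu$ for all $1\le t<H$ and all distinct $q,q'\in\mathcal Q_t$.

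The learner knows $n$, $\mu$ and a bound $C\ge C^*$. In our running times, calling the pair learner, evaluating its output and testing membership in a language each count as one operation.

## 3 State merging with approximate transitions

The algorithm AdaCT-H [7, 10] compares the suffixes that follow each learned state and each symbol $ao$. With high probability all its merges are correct, so each layer starts from exact states. A learner that generalizes across observations cannot promise this, and even exact regression can amplify the errors it inherits.

**Example 2 (Masking).** Let three states of the next layer give a language the probabilities $0$, $\frac12$ and $\frac12+\mu$. Suppose that a guard carries correctly tracked episodes of mass $\beta/(2\mu)$ to the third state. Suppose also that wrongly tracked episodes of mass $\beta$ emit observations with the same distribution and move to the first state. Conditionally on these observations, the language has probability exactly $\frac12$. Regression therefore sends all these episodes to the second state, and the wrongly tracked mass grows by the factor $1+1/(2\mu)$.

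An analysis that loses this factor at every layer needs a dataset exponential in $H$. The wrongly tracked episodes may also come from states too rare to be learned, so we cannot expect to estimate their contribution and subtract it.

## 4 Tractable offline learning with guards

### 4.1 Splitting, filtering and pruning

Our algorithm, LearnGuards, builds an automaton with states $\hat q_t$. It also maintains a set $K_t$ of histories that are still used for training. The invariant is that wrongly tracked histories in $K_t$ have mass at most a small number $\beta$. Each layer involves three operations, specified in Appendix A.

**Splitting.** The learner thresholds the conditional probabilities of the languages and assembles the resulting sets into a transition function. This function errs on mass at most $\chi\beta$, where $\chi=O(n^3/\mu)$. The amplification of Example 2 is allowed to occur here.

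**Filtering.** To mask an error at step $t$, an episode must pass through an error region at step $t$ and through another one at an earlier step $s$. Both regions are described by guards. If the two events were independent, their intersection would have mass at most $(\chi\beta)^2$.

The learner therefore compares real pairs $(o_s,o_t)$ with pairs spliced from two episodes, and discards sets on which real pairs are far too frequent. By the Markov property of the true states, at least half of the discarded mass is wrongly tracked. The masking mass that remains is quadratic in $\beta$, up to the accuracy of the pair learner.

**Pruning.** The learner now discards sets on which some language has an atypical probability. As little masking remains, this removes almost all of the new errors.

The wrongly tracked mass in the training data thus grows by an additive term $\mathrm{poly}\cdot(\beta^2+\eta)$ per layer, where $\eta$ is the accuracy of the pair learner. Inverse-polynomial values of $\beta$ and $\eta$ make this at most $\beta/H$. The discarded mass is larger, but it only adds up across layers. The sets $K_t$ are not part of the output.

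### 4.2 Analysis

**Theorem 1.** *Consider a $\mathcal G$-guarded RDP of width $n$ that satisfies Assumption 1, and let $\xi,\delta\in(0,1)$. There are*
$$\eta=\Theta\Big(\frac{\mu^4\xi^2}{n^{16}A^4H^6}\Big),\qquad \delta'=\frac{\delta}{\mathrm{poly}(M,1/\eta)}$$
*such that LearnGuards uses*
$$N=O\Big(\frac H\eta\Big(N_{\mathcal G}(\eta,\delta')+\frac{\log(1/\delta')}{\eta^2}\Big)\Big)$$
*episodes and $\mathrm{poly}(N,M)$ operations. With probability at least $1-\delta$, it returns an automaton with layers $\hat{\mathcal Q}_t$ for which there are injective maps $\iota:\hat{\mathcal Q}_t\to\mathcal Q_t$ satisfying*
$$P\big(\iota(\hat q_t)\ne q_t\text{ for some }t<H\big)\le\xi .$$

**Theorem 2.** *Under the same assumptions, let $\varepsilon\in(0,H]$ and $\xi=\varepsilon^2/(100\,nACH^4)$. LearnGuards followed by tabular planning returns an $\varepsilon$-optimal policy with probability at least $1-2\delta$, within the bounds of Theorem 1. In particular, with empirical risk minimization over a class of VC dimension $d$,*
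$$\mathrm{poly}(n,A,H,C,1/\mu,1/\varepsilon)\cdot\big(d+\log(M/\delta)\big)$$
*episodes suffice.*

The proofs are in Appendix B. The whole algorithm runs in polynomial time whenever the pair learner and the language tests do. A polynomial-time pair learner exists if guards representing all intersections with a given sample can be listed in polynomial time. For fixed $k$, this covers functions of $k$ out of $m$ Boolean features, and boxes or halfspaces in $k$ out of $m$ real features.

## 5 Limits of tractability

If the training data were labelled with the true states, ordinary PAC learning of guards would suffice. Assumption 1 supplies noisy evidence about every state, so one might expect a noise-tolerant PAC learner to be enough. We show that it is not.

In this section $\mathcal O=\{0,1\}^m$. An offline learner is *efficient* if its dataset size and running time are polynomial in $m,n,A,H,M,C,1/\mu,1/\varepsilon,1/\delta$, and it outputs its policy as a circuit. *Advice* means a string that depends only on the size parameters of a problem.

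**Theorem 3.** *Suppose that there is an efficient offline learner for $\mathcal G$-guarded RDPs with $n=A=C=2$, $M=1$, $\mu=\frac12$ and $\varepsilon=\delta=\frac1{10}$. Then unions of $k$ guards are PAC learnable under every distribution, with time and advice polynomial in $m$, $k$ and the inverse accuracy.*

The construction raises a flag when an observation satisfies a guard. Episodes whose flag is already raised emit observations that disguise the newly flagged ones. The disguised mass therefore grows geometrically, from a level too small to appear in the dataset up to $\frac12$. A horizon of $O(k\log(mk))$ suffices.

For conjunctions and their complements, the conclusion is that DNF formulas are learnable. Daniely and Vardi [9, Theorem 3.1] rule out efficient DNF learning if local pseudorandom generators with arbitrary polynomial stretch exist. If the generators are secure against circuits, this also excludes learners with advice. The same hardness follows for halfspaces, which include these guards. Yet both classes are efficiently learnable with classification noise [4, 20]. By Theorem 2, polynomially many episodes suffice for them, so the obstacle is computational.

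Conjunctions are not an isolated case. Let $\mathcal F$ be any set of Boolean functions, each depending on all its arguments. Let $\mathcal G_{\mathcal F}$ consist of $\emptyset$, $\mathcal O$ and all sets
$$\{o: f(o^{(i_1)},\dots,o^{(i_r)})=b\},\qquad f\in\mathcal F,\quad b\in\{0,1\},\quad i_1,\dots,i_r\text{ distinct}.$$
A *$k$-junta* is a Boolean function that depends on at most $k$ of its $m$ variables.

**Theorem 4.** *If the arities in $\mathcal F$ are bounded, then $\mathcal G_{\mathcal F}$-guarded RDPs have an efficient offline learner. If the arities are unbounded, then an efficient offline learner, even for width two, implies that $k$-juntas are learnable from uniform examples with time and advice $c(k)\,m^{c_0}$, for some function $c$ and some constant $c_0$ independent of $k$.*

The junta algorithms of [23, 31] take time $m^{\Theta(k)}$, and it is commonly conjectured that the exponent must grow with $k$. Under the non-uniform version of this conjecture, Theorem 4 is an exact characterization. The proofs of Theorems 3 and 4 are in Appendix C.

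## 6 Conclusion

Under distinguishability in a language metric, a recurrent state over an arbitrary observation space can be learned with a classifier that sees only two observations at a time. Some strength beyond realizable learning is needed, and for families of Boolean predicates the boundary of tractability is bounded arity.

The exponents in Theorem 1 are large, and we make no claim of practical efficiency. The hardness results use non-uniform reductions. For general guard classes, a gap remains between our sufficient condition, agnostic learning of products, and our necessary condition, learning of unions.

## A Pseudocode of LearnGuards

The parameters are
$$\lambda=\frac{\xi}{6n^2AH},\qquad \chi=\frac{322\,n^3}{\mu},\qquad \beta=\frac{\lambda\mu}{24H^2\chi^2},\qquad J=n^3A,$$
$$\eta=\frac{\beta\lambda\mu}{240H^2J^2},\qquad \rho=\frac{\mu}{7n},\qquad \gamma=\frac{2\beta}{\rho}.$$
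Every *estimate* is an empirical mean with additive accuracy $\eta$.

Round $t$ works with histories $h_{t+1}$. Write $z_t=(\hat q_t,a_t,o_t)$, and identify a set of values of $z_t$ with the corresponding set of histories. A signed measure $\nu$ on histories is *samplable* if two fresh episodes suffice to generate a history $h$ and a weight $w\in[-1,1]$ with $\mathbb E[w\,\mathbb I(h\in S)]=\nu(S)$ for all $S$.

**Search$(\nu,V,s)$**, for a samplable $\nu$, a set of histories $V$ and a step $s\le t$:

1. Generate weighted histories $(h,w)$. Give the pair $(o_s,o_t)$ of $h$ the label $1$ with probability $(1+w\,\mathbb I(h\in V))/2$, and the label $0$ otherwise.
2. Run the pair learner with accuracy $\eta$ to obtain $D$. Let $S=V\cap\{(o_s,o_t)\in D\}$.
3. Return $S$ if the estimate of $\nu(S)$ is at least $2\eta$. Otherwise fail.

For two independent episodes $e,e'$, with primes marking the variables of $e'$, define the *spliced measure*
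$$\tilde P(S)=\Pr\big(e,e'\in K_t,\ \ \hat q_t=\hat q'_t,\ \ h_t\,a'_to'_t\in S\big).$$
The measure $\nu^{\mathsf f}=(\lambda P-2\tilde P)/4$ is samplable. With probability $\frac12$, output a real history with weight $\lambda/2$. Otherwise output the spliced history, with weight $-1$ if $e,e'\in K_t$ and $\hat q_t=\hat q'_t$, and with weight $0$ if not.

**LearnGuards.** Let $\hat{\mathcal Q}_0=\{\hat q_0\}$, and let $K_0$ be the sure event. For $t=0,\dots,H-2$:

1. **Cuts.** For each $X\in\mathcal X_{t+1}$ and each multiple $u\in[0,1]$ of $\rho$, let $\nu(S)=\mathbb E[\mathbb I(K_t\cap S)(y_X-u)]$ and start with $U=\emptyset$. For each $V=\{\hat q_t=\hat q,\ a_t=a\}$, run Search$(\nu,V\setminus U,t)$ and Search$(-\nu,V\cap U,t)$. If any call succeeds, take one returned set $S$, replace $U$ by $U\triangle S$, and repeat. Call the final set $U_{X,u}$. It depends only on $z_t$.

2. **Split.** Call $U_{X,u}$ *stable* if $u\pm2\rho\in[0,1]$ and the estimate of $P(K_t\cap U_{X,u-2\rho}\setminus U_{X,u+2\rho})$ is at most $3\gamma$. Grow a tree whose root is the set of all values of $z_t$. While some leaf $S$ and stable $U$ have estimates of both $P(K_t\cap S\cap U)$ and $P(K_t\cap S\setminus U)$ at least $8n\gamma$, split $S$ by $U$. Let $\hat{\mathcal Q}_{t+1}$ be the set of leaves, and let $\hat q_{t+1}$ be the leaf containing $z_t$.

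3. **Drop light cells.** A *cell of step $t$* is an event that fixes $(\hat q_t,a_t,\hat q_{t+1})$. Keep a cell $c$ if the estimate of $P(K_t\cap c)$ is at least $3\lambda$. For a kept cell, let $\hat v_c(X)$ be the empirical frequency of $X$ within $K_t\cap c$, on the same episodes. Let $W$ be the intersection of $K_t$ with the union of the kept cells.

4. **Filter.** While Search$(\nu^{\mathsf f},W\cap c\cap c',s)$ returns a set $S$ for some $s<t$, some cell $c$ of step $s$ and some cell $c'$ of step $t$, replace $W$ by $W\setminus S$.

5. **Prune.** For a kept cell $c$, a language $X\in\mathcal X_{t+1}$ and a sign $\sigma$, let
$$\nu_{c,X,\sigma}(S)=\tfrac12\,\mathbb E\big[\mathbb I(S)\big(\sigma(y_X-\hat v_c(X))-\mu/2\big)\big].$$
While some Search$(\nu_{c,X,\sigma},W\cap c,t)$ returns a set $S$, replace $W$ by $W\setminus S$. Finally, set $K_{t+1}=W$.

The loops of step 1 run in parallel. Within one iteration, all learner calls share one fresh batch of episodes, and all estimates share another. Every loop is cut off after $\lceil1/\eta\rceil+1$ iterations.

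## B Proofs of Theorems 1 and 2

There are $O(H/\eta)$ batches and $\mathrm{poly}(M,1/\eta)$ learner calls and estimates. Each call or estimate is determined before its batch is examined. Give each one failure probability $\delta'$. By Hoeffding's inequality and a union bound, with the stated number of episodes they are all accurate with probability at least $1-\delta$. We assume this event below. Membership in all constructed sets can be evaluated in the order of their construction, which gives the running time.

**Lemma 5.** *If Search$(\nu,V,s)$ returns $S$, then $S\subseteq V$ and $\nu(S)\ge\eta$. If it fails, then $\nu(V\cap\{o_s\in g,\ o_t\in g'\})\le4\eta$ for all $g,g'\in\mathcal G$.*

*Proof.* The first claim follows from the accuracy of the estimate. The classification error of a set $D$ is a constant minus $\nu(V\cap\{(o_s,o_t)\in D\})$. Hence no product has a value exceeding $\nu(S)+\eta$. Failure implies $\nu(S)\le3\eta$. ∎

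Each move of step 1 increases $\nu(U)\le1$ by at least $\eta$. Each set removed in steps 4 and 5 has probability at least $\eta$. So these loops end before the cutoff, with all their searches failing.

We define $\iota$ inductively, starting from $\iota(\hat q_0)=q_0$. Once it is defined on $\hat{\mathcal Q}_t$, put $f(z_t)=\tau(\iota(\hat q_t),a_to_t)$. Once it is also defined on $\hat{\mathcal Q}_{t+1}$, put
$$E_t=\{f(z_t)\ne\iota(\hat q_{t+1})\},\qquad B_{t+1}=E_0\cup\dots\cup E_t,\qquad B_0=\emptyset .$$
Outside $B_t$ we have $q_t=\iota(\hat q_t)$, and hence $q_{t+1}=f(z_t)$.

The event $E_t$ depends only on $z_t$. It is a disjoint union of at most $J$ *pieces*. A piece is the intersection of a cell $(\hat q,a,\hat q')$ with $\{o_t\in G(\iota(\hat q),a,q')\}$, for some $q'\ne\iota(\hat q')$.

The induction hypothesis at round $t$, assumed in Lemmas 6–9, is
$$P(K_t\cap B_t)\le t\beta/H\le\beta,\qquad P(K_s\cap E_s)\le\chi\beta\quad\text{for all }s<t.\tag{2}$$
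Write $P_t(S)=P(K_t\cap S)$, $\varphi_X(z)=v_{f(z)}(X)$ and $T_{X,u}=\{z:\varphi_X(z)>u\}$.

**Lemma 6.** *Every stable cut satisfies $P_t(U_{X,u}\triangle T_{X,u})\le7\gamma$. For any distinct $q,q'\in\mathcal Q_{t+1}$, there is a stable cut $U_{X,u}$ with $u$ strictly between $v_q(X)$ and $v_{q'}(X)$.*

*Proof.* Fix $X$ and any grid point $u$, and drop these subscripts. The sets $\{\hat q\}\times\{a\}\times G(\iota(\hat q),a,q')$ partition the values of $z_t$. There are at most $n^2A$ of them, and each lies inside $T$ or outside $T$. Applying Lemma 5 to each gives
$$\nu(T\setminus U)-\nu(U\setminus T)\le4n^2A\eta\le\beta .$$
By (1), we may replace $y_X$ by $v_{q_{t+1}}(X)$ in $\nu$. This equals $\varphi_X(z_t)$ outside $B_t$ and differs from it by at most $1$ on $B_t$. So (2) gives $\mathbb E[\mathbb I(K_t\cap(U\triangle T))\,|\varphi_X-u|]\le2\beta$, and therefore
$$P_t\big((U_{X,u}\triangle T_{X,u})\cap\{|\varphi_X-u|\ge\rho\}\big)\le\gamma.\tag{3}$$

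Suppose that $U_{X,u}$ is stable. Then $P_t(U_{X,u-2\rho}\setminus U_{X,u+2\rho})\le4\gamma$, since $\eta<\gamma$. By (3) at $u\pm2\rho$, this difference contains $\{|\varphi_X-u|<\rho\}$ up to mass $2\gamma$. Hence $P_t(|\varphi_X-u|<\rho)\le6\gamma$, and (3) at $u$ proves the first claim.

For the second, choose $X$ with $|v_q(X)-v_{q'}(X)|\ge\mu$. Between these two values lies an open interval of length at least $\mu/n=7\rho$ containing the value of no state. It contains a grid point $u$ at distance at least $3\rho$ from both ends. Then $T_{X,u-2\rho}=T_{X,u+2\rho}$, and all values are at least $\rho$ away from $u\pm2\rho$. By (3), $P_t(U_{X,u-2\rho}\setminus U_{X,u+2\rho})\le2\gamma$, so the cut is stable. ∎

**Lemma 7.** *The tree has at most $n$ leaves, and there is an injective map $\iota:\hat{\mathcal Q}_{t+1}\to\mathcal Q_{t+1}$ for which $P_t(E_t)\le\chi\beta$.*

*Proof.* Route each state $q\in\mathcal Q_{t+1}$ down the tree, taking the side $U_{X,u}$ exactly when $v_q(X)>u$. Let $\mathcal Q(S)$ be the set of states that reach the node $S$. The sets at the leaves partition $\mathcal Q_{t+1}$. By Lemma 6, a node of depth $j$ satisfies
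$$P_t\big(S\triangle f^{-1}(\mathcal Q(S))\big)\le7j\gamma .\tag{4}$$

We claim that every $\mathcal Q(S)$ is nonempty. If this holds before a split, there are at most $n$ leaves, so the two new children have depth at most $n$. Each has mass at least $8n\gamma-\eta>7n\gamma$, and (4) proves the claim for them. Thus the final tree has at most $n$ leaves and uses at most $n-1$ cuts.

Call $q$ *heavy* if $P_t(f(z_t)=q)\ge16n\gamma$. Two heavy states cannot reach the same final leaf. Otherwise Lemma 6 gives a stable cut separating them. By (4), both children would have mass at least $9n\gamma$, and the leaf would have been split.

Let $\iota(S)$ be a state of $\mathcal Q(S)$ that maximizes $P_t(f(z_t)=q)$. This map is injective, and its image contains all heavy states. If $f(z_t)$ is heavy and every cut in the tree agrees with its set $T$ at $z_t$, then $E_t$ does not occur. Hence
$$P_t(E_t)\le16n^2\gamma+7n\gamma\le23n^2\gamma=\chi\beta .\qquad∎$$

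**Lemma 8.** *The filter removes mass at most $2\beta$. Afterwards,*
$$P(W\cap B_t\cap E_t)\le\frac H\lambda\big(2\chi^2\beta^2+16J^2\eta\big).$$

*Proof.* We first show that every subset $S$ of the initial $W$ satisfies
$$\tilde P(S)\ge\lambda\,P(S\setminus B_t).\tag{5}$$
Fix $h_t\in K_t\setminus B_t$ whose learned state $\hat q$ is the source of a kept cell. That cell has $P_t$-mass at least $2\lambda$. So the event $\{e'\in K_t\setminus B_t,\ \hat q'_t=\hat q\}$ has probability at least $2\lambda-\beta\ge\lambda$. On this event, both episodes are in the true state $\iota(\hat q)$. Thus $(a'_t,o'_t)$ has the same conditional law as $(a_t,o_t)$ given $h_t$. Integrating over $h_t$ gives (5).

The removed sets are disjoint and have positive $\nu^{\mathsf f}$-measure. By (5), their union $R$ satisfies
$$\lambda P(R)\ge2\tilde P(R)\ge2\lambda P(R\setminus B_t).$$
Hence $P(R)\le2P(R\cap B_t)\le2\beta$.

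Now fix $s<t$. At termination, Lemma 5 gives $\nu^{\mathsf f}(W\cap p\cap p')\le4\eta$ for every piece $p$ of $E_s$ and every piece $p'$ of $E_t$. Summing,
$$\lambda P(W\cap E_s\cap E_t)\le2\tilde P(E_s\cap E_t)+16J^2\eta .$$
A spliced history takes $z_s$ from $e$. Because $\hat q_t=\hat q'_t$, it takes the whole of $z_t$ from $e'$. Independence, the inclusion $K_t\subseteq K_s$, hypothesis (2) and Lemma 7 give
$$\tilde P(E_s\cap E_t)\le P(K_t\cap E_s)\,P(K_t\cap E_t)\le\chi^2\beta^2 .$$
Summing over $s<t$ completes the proof. ∎

**Lemma 9.** *Pruning removes mass at most $8\chi\beta/\mu$, and $P(K_{t+1}\cap E_t\setminus B_t)\le\beta/H$.*

*Proof.* By (2) and Lemma 7, $P_t(B_{t+1})\le2\chi\beta$. Let $c=(\hat q,a,\hat q')$ be a kept cell. On $c\setminus B_{t+1}$ the next state is $\iota(\hat q')$, and $P_t(c)\ge2\lambda$. So the probability of any $X$ given $K_t\cap c$ is within $\chi\beta/\lambda\le\mu/16$ of $v_{\iota(\hat q')}(X)$. Its empirical version has a further error of at most $2\eta/(3\lambda)\le\mu/16$. Thus
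$$|\hat v_c(X)-v_{\iota(\hat q')}(X)|\le\mu/8.\tag{6}$$

By (1), the density of $\nu_{c,X,\sigma}$ with respect to the law of $h_{t+1}$ is
$$\tfrac12\big(\sigma(v_{q_{t+1}}(X)-\hat v_c(X))-\mu/2\big)\in[-1,\tfrac12].$$
By (6), it is at most $-3\mu/16$ on $c\setminus B_{t+1}$. Each removed set $S$ has positive measure, so $P(S\setminus B_{t+1})\le\frac{8}{3\mu}P(S\cap B_{t+1})$. These sets are disjoint, so their total mass is at most $\frac4\mu P_t(B_{t+1})\le8\chi\beta/\mu$.

Let $p\subseteq c$ be the piece associated with a state $q'\ne\iota(\hat q')$. Choose $X,\sigma$ with $\sigma(v_{q'}(X)-v_{\iota(\hat q')}(X))\ge\mu$. On $p\setminus B_t$ the next state is $q'$, so the density is at least $3\mu/16$. At termination, Lemma 5 gives
$$\tfrac{3\mu}{16}\,P(K_{t+1}\cap p\setminus B_t)\le4\eta+P(K_{t+1}\cap p\cap B_t).$$
Pieces in dropped cells do not meet $K_{t+1}$. Summing over pieces and using Lemma 8,
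$$P(K_{t+1}\cap E_t\setminus B_t)\le\frac{12H\chi^2\beta^2}{\mu\lambda}+\frac{120HJ^2\eta}{\mu\lambda}=\frac{\beta}{2H}+\frac{\beta}{2H}.\qquad∎$$

**Proof of Theorem 1.** Hypothesis (2) holds at $t=0$, and Lemmas 7 and 9 carry it from $t$ to $t+1$. Each dropped cell has $P_t$-mass at most $4\lambda$. A round therefore discards mass at most
$$4n^2A\lambda+2\beta+8\chi\beta/\mu\le5n^2A\lambda .$$
It follows that $P(B_{H-1})\le\beta+5n^2AH\lambda\le\xi$. Outside $B_{H-1}$, the states $q_0,\dots,q_{H-1}$ are all tracked correctly. ∎

**Proof of Theorem 2.** Let $\omega=\varepsilon/(10nACH^2)$, so that $\xi=\varepsilon\omega/(10H^2)\le\omega$. On one fresh batch, estimate to accuracy $\xi/n$ the probabilities of all pairs $(\hat q_t,a_t)=(\hat q,a)$, those of all cells, and the quantities $\mathbb E[r_t\,\mathbb I(\hat q_t=\hat q,a_t=a)]$. Call a pair *known* if its estimated probability is at least $3\omega$.

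Build an MDP $\hat{\mathbf M}$ on the learned states. Known pairs have their empirical transitions and mean rewards. Other pairs end the episode with no further reward. Output an optimal policy $\hat\pi$ of $\hat{\mathbf M}$, composed with the learned automaton.

For the analysis, identify $\hat q$ with $\iota(\hat q)$, and declare all pairs at the remaining true states unknown. Let $\mathbf M$ be defined like $\hat{\mathbf M}$, but with the true transitions and rewards at known pairs. We make three comparisons.

First, a known pair $(\hat q,a)$ has probability at least $2\omega$. Conditionally on it, each of the events $q_t\ne\iota(\hat q_t)$ and $q_{t+1}\ne\iota(\hat q_{t+1})$ has probability at most $\xi/(2\omega)$. Sampling adds an error of at most $\xi/\omega$. So the two MDPs differ by at most $2\xi/\omega$ in mean rewards and in the total variation of their transitions. By backward induction, their values under any Markov policy differ by at most $2H^2\xi/\omega$.

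Second, an unknown true pair has behavior occupancy at most $4\omega+\xi\le5\omega$. The policy $\pi^*$ therefore meets an unknown pair with probability at most $5nACH\omega$. Its value in $\mathbf M$ is at least $V^{\pi^*}-5nACH^2\omega$.

Third, suppose that a known pair $(\hat q,a)$ is played from the true state $\iota(\hat q)$. The probability that the next state is tracked wrongly depends only on the pair. Under $\pi^{\mathsf b}$ this situation has probability at least $2\omega-\xi\ge\omega$, so the error probability is at most $\xi/\omega$. Couple the real run of $\hat\pi$ with its run in $\mathbf M$ until the first tracking error or unknown pair. From an unknown pair onwards, $\mathbf M$ earns nothing. Hence $V^{\hat\pi}$ is at least the value of $\hat\pi$ in $\mathbf M$ minus $H^2\xi/\omega$.

Since $\hat\pi$ is optimal in $\hat{\mathbf M}$, these comparisons give
$$V^{\pi^*}-V^{\hat\pi}\le5nACH^2\omega+5H^2\xi/\omega=\varepsilon .\qquad∎$$

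## C Proofs of Theorems 3 and 4

We run the offline learner with a clock, so that it outputs some policy in polynomial time on every dataset.

### C.1 Amplifying hidden mass

Let $\alpha=1/(2k)$. A *separated instance* is a triple $(D_0,D_1,g)$ of two distributions on $\{0,1\}^m$ and a guard, with $D_0(g)=0$ and $D_1(g)\ge\alpha$. For such an instance, there is a distribution $D'$ with
$$D_1=\alpha D_1(\cdot\mid g)+(1-\alpha)D'.\tag{7}$$
For a function $T$ of two lists of $N$ observations, define its *advantage* as $\mathbb E\,T(D_0^N,D_1^N)-\mathbb E\,T(D_0^N,D_0^N)$, where all samples are independent.

**Lemma 10.** *Under the hypothesis of Theorem 3, there are $L,N\le\mathrm{poly}(m,k)$ and a function $T$ with values in $[0,1]$, computed by a circuit of size $\mathrm{poly}(m,k)$, whose advantage is at least $1/(5L)$ on every separated instance.*

*Proof.* Given separated instances $(D_0^t,D_1^t,g^t)$ for $0\le t<L$, we build an RDP of horizon $L+1$. The states and actions are bits, $q_0=0$, and the behavior policy is uniform. Let $p_t=\frac12(1-\alpha)^{L-t}$. At a step $t<L$, the reward is zero and the action is ignored.

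- In state $0$, the observation is drawn from $D_1^t(\cdot\mid g^t)$ with probability $(p_{t+1}-p_t)/(1-p_t)$, and from $D_0^t$ otherwise. The next state is $\mathbb I(o_t\in g^t)$.
- In state $1$, the observation is drawn from the distribution $D'$ of instance $t$. The next state is $1$.

At step $L$, the reward is $\mathbb I(a_L=q_L)$, and every feature of the observation equals $q_L$.

This RDP is $\mathcal G$-guarded, its optimal value is $1$, and $C^*\le2$. Consider the language "the last observation has first feature $0$". Its probability is $0$ from state $1$, and $(1-p_L)/(1-p_t)\ge\frac12$ from state $0$ of layer $t$. So Assumption 1 holds with $\mu=\frac12$.

Since $p_t=(1-\alpha)p_{t+1}$, equation (7) gives the key property:
$$q_t\sim\mathrm{Ber}(p_t)\quad\Longrightarrow\quad q_{t+1}\sim\mathrm{Ber}(p_{t+1})\ \text{ and }\ (o_t\mid q_{t+1}=b)\sim D_b^t.\tag{8}$$

Let $N-1=\mathrm{poly}(m,L)$ be the number of episodes used by the learner. Choose $L=O(k\log(mk))$ such that $Np_0\le0.01$. Consider the experiment that trains on $N-1$ episodes, runs the resulting policy on the observations of one more, and accepts if its final action equals $q_L$. It accepts with probability at least $0.9^2=0.81$.

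For $0\le j\le L$, define hybrid $j$ by generating each of the $N$ episodes as follows. Draw independent observations $o_i\sim D_0^i$ for $i<j$ and an independent state $q_j\sim\mathrm{Ber}(p_j)$, and then follow the RDP. Hybrid $0$ is within total variation $Np_0$ of the real experiment, so it accepts with probability at least $0.8$. In hybrid $L$, the bit to be guessed is uniform and independent of everything the policy has seen. It accepts with probability $\frac12$.

Now draw the $L$ instances independently from any finitely supported prior $\Pi$. For some $j$, the acceptance probability of hybrid $j$ exceeds that of hybrid $j+1$ by at least $0.3/L$. By (8), both hybrids can be generated by first drawing $q_{j+1}\sim\mathrm{Ber}(p_{j+1})$. The only difference is that $o_j\sim D^j_{q_{j+1}}$ in hybrid $j$, while $o_j\sim D^j_0$ in hybrid $j+1$.

Given two lists, run the experiment with $o_j$ in episode $i$ taken from position $i$ of the first list if $q_{j+1}=0$, and of the second list otherwise. This test has average advantage at least $0.3/L$ when instance $j$ is drawn from $\Pi$. All its other randomness, including the other instances and their samples, is independent of instance $j$ and can be fixed by averaging. So for every $\Pi$, some deterministic circuit has average advantage at least $0.3/L$. Its size is bounded by a polynomial that does not depend on $\Pi$.

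There are finitely many circuits of this size. By the minimax theorem, some distribution over them has advantage at least $0.3/L$ on every separated instance. By Hoeffding's inequality and a union bound over the $2^{2Nm}$ inputs, some average of $O(NmL^2)$ of the circuits approximates the mean output within $0.05/L$ on every input. This average is $T$. ∎

**Proof of Theorem 3.** Let $F$ be a union of $k$ guards, and let $D$ be any distribution. Put $\kappa=1/(5LN)$. If $|D(F)-\frac12|>\kappa/8$, a constant hypothesis has accuracy at least $\frac12+\kappa/8$.

Otherwise, we can sample efficiently from $D_1=D(\cdot\mid F)$ and $D_0=D(\cdot\mid F^c)$. Together with one of the $k$ guards, they form a separated instance. Choose a position $i$ uniformly. Fill the first list from $D_0$. Fill the second from $D_1$ before position $i$ and from $D_0$ after it. Regard $T$ as a function of the remaining entry, and threshold it at a uniformly random level to obtain a Boolean function $\phi$.

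By telescoping over $i$, we have $\mathbb E[D_1(\phi)-D_0(\phi)]\ge\kappa$. So with probability at least $\kappa/2$, the difference is at least $\kappa/2$. In that case $\phi$ has accuracy at least $\frac12+\kappa/4-\kappa/8$.

Generate polynomially many such hypotheses, add the two constants, and select the best on fresh examples. This is a weak learner with inverse-polynomial advantage under every distribution. Boosting [28] turns it into a PAC learner. ∎

### C.2 Predicates of unbounded arity

A *projection* of a Boolean function is obtained by substituting literals or constants for its arguments. Let $\mathcal P$ be the set of projections of members of $\mathcal F$ and of their negations.

Suppose that a member of $\mathcal P$ comes from a predicate of arity at most $r$ and is applied to some of $m$ bits. It becomes a guard in $\mathcal G_{\mathcal F}$ when the observation lists $r$ copies of every literal and of both constants. Thus any finite subset of $\mathcal P$ is available as guards, at the cost of a constant factor in the number of features.

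**Lemma 11.** *If the arities in $\mathcal F$ are unbounded, then at least one of the following holds.*

1. *$\mathcal P$ contains all conjunctions of literals.*
2. *There are a prime $\ell$ and a nonconstant $g:\mathbb Z_\ell\to\{0,1\}$ such that $g(\sum_i d_ix_i\bmod\ell)\in\mathcal P$ for all nonnegative integers $d_1,\dots,d_r$.*

*Proof.* A function that depends on $r$ variables has an input at which $\Omega(\log r)$ single-bit flips change its value [29]. So $\mathcal P$ contains functions of arbitrarily many variables that equal $0$ at the origin and $1$ at every unit vector.

Apply Ramsey's theorem successively to the subsets of each size. This shows that such a function, if it has enough variables, becomes symmetric on any prescribed number of them when the others are set to zero. By König's lemma, there is a sequence $g_*:\{0,1,2,\dots\}\to\{0,1\}$ with $g_*(0)\ne g_*(1)$ such that $g_*(x_1+\dots+x_r)\in\mathcal P$ for every $r$. Consequently, $g_*(w+\sum_i d_ix_i)\in\mathcal P$ for all nonnegative integers $w,d_i$.

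Suppose that for every $L$ there are $w,w'$ with $g_*(w)\ne g_*(w')$ and $g_*(w+d)=g_*(w'+d)$ for $1\le d\le L$. Folkman's theorem [17] states that, for each $k$ and all large $L$, every two-coloring of $\{1,\dots,L\}$ admits $d_1,\dots,d_k$ whose nonempty subset sums all lie in this range and have one color. Apply it to $d\mapsto g_*(w+d)$. One of $g_*(w),g_*(w')$ differs from that color. Hence one of $g_*(w+\sum d_ix_i)$ and $g_*(w'+\sum d_ix_i)$ is the OR of $k$ variables or its negation. This gives case 1.

Otherwise there is an $L$ such that $g_*(w+1),\dots,g_*(w+L)$ always determine $g_*(w)$. For any $i$, two of the $2^L+1$ windows of length $L$ starting at $i+1,\dots,i+2^L+1$ coincide. Going backwards, some $p$ with $1\le p\le2^L$ satisfies $g_*(w)=g_*(w+p)$ for all $w\le i$. One $p$ works for infinitely many $i$, so $g_*$ is periodic.

Let $p\ge2$ be its least period and $\ell$ a prime factor of $p$. Choose $w$ with $g_*(w)\ne g_*(w+p/\ell)$. Then $g(j)=g_*(w+jp/\ell)$ gives case 2. ∎

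**Lemma 12.** *Assume case 2 of Lemma 11 and an efficient offline learner for width two. Consider examples $(x,y)$ with $x$ uniform on $\{0,1\}^m$ and $y\in\{\pm1\}$. Suppose that $F(x)=\mathbb E[y\mid x]$ depends on at most $k$ coordinates and takes values in $2^{-k}\mathbb Z$. Then one can decide whether $F$ is constant, with error probability $\delta$, in time $c(k)\,m^{O(1)}\,\mathrm{polylog}(1/\delta)$. The exponent of $m$ does not depend on $k$.*

*Proof.* Regard $g$ as taking values in $\{\pm1\}$. We transform the examples, assuming first that $F$ is nonconstant and depends on the coordinates $S$.

Independently for each $i$, set $u_i=x_i$ with probability $2/\ell$, and otherwise draw $u_i$ uniformly from $\{2,\dots,\ell-1\}$. Then $u$ is uniform on $\mathbb Z_\ell^m$. The function $\mathbb E[y\mid u]$ depends only on $S$ and agrees with $F$ on $\{0,1\}^m$. It therefore has a nonzero Fourier coefficient at some $s\ne0$ supported in $S$.

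Draw $b_0,\dots,b_k\in\mathbb Z_\ell^m$ uniformly, once for all examples. With probability at least $\ell^{-k^2-1}$, we have $\langle s,b_0\rangle=1$ and the restrictions of $b_1,\dots,b_k$ to $S$ span exactly the hyperplane $s^\perp$ of $\mathbb Z_\ell^S$. Assume this event. Add a fresh uniform combination of $b_1,\dots,b_k$ to each $u$. This averages the conditional mean over the cosets of $s^\perp$ and preserves its Fourier coefficient at $s$. Hence now
$$\mathbb E[y\mid u]=\psi(\langle s,u\rangle)$$
for a nonconstant $\psi$. The function $\psi$ belongs to a finite set determined by $k$ and $\ell$, so we can try every candidate.

The constant function and the functions $w\mapsto\psi(jw+i)$, with $j\ne0$, span all functions on $\mathbb Z_\ell$. Indeed, their complex span is invariant under translations, so it is spanned by characters. It contains a nontrivial character, and dilations give all the others because $\ell$ is prime. Thus, for some $\kappa>0$,
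$$\kappa\,g(w)=\alpha_0+\sum_{j\ne0,\ i}\alpha_{j,i}\,\psi(jw+i),$$
with real coefficients whose absolute values sum to $1$.

For each example, select a term with probability equal to the absolute value of its coefficient. For the term $(j,i)$, output $u'=j^{-1}(u-ib_0)$ and $y'=\mathrm{sign}(\alpha_{j,i})\,y$. For the constant term, output $u'=u$ and $y'=\mathrm{sign}(\alpha_0)$. The vector $u'$ is uniform and independent of the selected term. Therefore
$$\mathbb E[y'\mid u']=\kappa\,g(\langle s,u'\rangle).$$

These examples simulate an RDP of horizon two under the uniform behavior policy. The first observation encodes $u'$ in unary, and the state becomes $g(\langle s,u'\rangle)$. By case 2, this transition is guarded once the features are replicated a number of times that depends only on $k$ and $\mathcal F$. The second action is a guess of $y'$, with reward $1$ if it is correct. The language "the last action is $+1$ and is rewarded" separates the two states by $\kappa/2$, and $C^*\le2$.

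The optimal value is $(1+\kappa)/2$. Since $g$ is nonconstant and $\langle s,u'\rangle$ is uniform, this exceeds the value of both constant guesses by at least $\kappa/\ell$. Run the offline learner with $\varepsilon=\kappa/(2\ell)$. When it succeeds, its policy beats both constant guesses by $\kappa/(2\ell)$.

If instead $F$ is constant, then $y'$ is independent of $u'$ for every choice of the vectors $b_i$ and every candidate $\psi$. No policy then beats the better constant guess. Repeating the trials and evaluating the policies on fresh examples distinguishes the two cases. Every quantity other than the polynomial in $m$ and the confidence depends only on $k$ and $\mathcal F$. ∎

**Proof of Theorem 4.** If the arities are at most $r$, then $|\mathcal G_{\mathcal F}|=O(m^r)$. Exhaustive search is a polynomial-time pair learner, and Theorem 2 applies.

Suppose that the arities are unbounded, and apply Lemma 11. In case 1, a $k$-junta is a union of at most $2^k$ conjunctions of at most $k$ literals. After replicating the features, these are guards, and Theorem 3 gives the claimed learner.

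In case 2, use Lemma 12 to test whether the junta is constant. If it is not, replace its coordinates by fresh random bits, one after another, until the conditional mean of the label becomes constant. Each of these conditional means satisfies the hypothesis of Lemma 12. The last coordinate replaced is a relevant variable.

Branch on this variable. Examples for each restriction are obtained by rejection sampling, followed by replacing the fixed coordinates with random bits. Recursing builds a decision tree of depth at most $k$ that computes the junta. This takes $O(2^km)$ tests, with a sampling overhead of $O(2^k)$. ∎
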